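# Fitting noise on Gaussian inputs costs a spectral complexity linear in P/N, from two layers to any fixed depth, below P = N^{3/2}

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Amico, Bocchi and Negri found that the optimal norm of a perceptron grows linearly with the number of examples per dimension, $\alpha=P/N$. They proposed the spectral complexity $\lambda$ as the analogous norm for deep networks. We study how far this analogy can be made quantitative, for Gaussian inputs and ReLU networks of fixed depth and unrestricted width.

For $1\le\lambda\le\alpha\le N^{1/2-\kappa}$, with $\kappa>0$ fixed, we prove that the largest correlation of a clipped network with random labels is of order $\sqrt{\lambda/\alpha}$, up to a vanishing term. The spectrally normalized margin bound gives only $\lambda/\sqrt\alpha$. Fitting label noise therefore requires a complexity of order $\alpha$, the square of the known lower bound, and this order suffices to fit all but a small fixed fraction of the data.

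On a task with power-law pattern frequencies, and for $\lambda\le N^{1/2-\kappa}$, we derive both norm-based scaling laws for the margin error of fixed-norm minimizers, up to a logarithmic factor. Finally, the linear law cannot extend polynomially beyond $\alpha=N$: if $N\ge C\ln^2P$, six layers fit any labels with complexity $P^{1/2+o(1)}$. All results concern optimal networks, not gradient descent trajectories.

## 1 Introduction

Neural scaling laws are usually expressed in terms of data, parameters or compute. D'Amico, Bocchi and Negri (2025) use the norm $\lambda$ of the model instead. They find an early power law $\epsilon\sim\lambda^{-\gamma_1}$ for the test error, which ends at a norm of order $\alpha^{\gamma_2}$. In a perceptron, they derive both laws from the minimizers of the logistic loss at fixed norm, and obtain $\gamma_2=1$. In deep networks, they measure similar laws with $\lambda$ equal to the spectral complexity. They leave open whether deep networks have a quantitative fixed-norm theory.

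Such a theory has to say how many examples a given spectral complexity can fit. The bound of Bartlett, Foster and Telgarsky (2017) allows about $\lambda^2N$. This would let deep networks overfit at $\lambda\sim\sqrt\alpha$, long before the perceptron scale.

We prove that on Gaussian inputs **the capacity is of order $\lambda N$ at every fixed depth**, as long as $\lambda\le N^{1/2-\kappa}$. Section 2 states this result and uses it to derive **both scaling laws for deep fixed-norm minimizers** on a solvable task. Section 3 gives **a network that breaks the linear law** when $\alpha\ge N^{1+\kappa}$. Section 4 discusses the limits of the results, and the appendices contain the proofs.

**Related works.** The closest result is that of Bartlett et al. (2017). Other distribution-free norm bounds appear in Neyshabur et al. (2018), Golowich et al. (2018) and arXiv:2612.08890. Vardi et al. (2022) ask, for one hidden layer and the Frobenius norm, whether a finite input dimension can lower the quadratic dependence on the norm. Our result is an improvement of this kind for spectral complexity.

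Bubeck and Sellke (2021) use concentration of the inputs to limit memorization. Their bound involves the number of parameters, which is unrestricted here. Yang and Yang (2026) measure memorization by width and depth.

We borrow several techniques:

- conditioning on an active subspace (Constantine et al., 2014);
- Gaussian perturbation of the weights (Neyshabur et al., 2018);
- PAC-Bayesian chaining (Audibert and Bousquet, 2007).

The new step is to chain over subspaces that approximate the first layer in operator norm, and to show that the other layers add only a lower-order term.

Our two-layer construction is a variant of those of Daniely (2020) and Bubeck et al. (2020). The power-law task follows Hutter (2021) and Cabannes et al. (2024). Section 3 uses classical local decoding of Reed–Muller codes (see Yekhanin, 2012). Briët et al. (2012) earlier used locally decodable codes to build extremal examples for norms.

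## 2 Scaling laws of deep networks at fixed norm

**Model definition.** Inputs are independent standard Gaussian vectors $x^\mu\in\mathbb R^N$, with $\mu\le P=\alpha N$, $N\ge2$ and $\alpha\ge1$. With $\bar x=(x,1)$ and $\sigma$ the ReLU, a network of depth $L\ge2$ computes the scalar
$$f(x)=A_L\,\sigma(A_{L-1}\cdots\sigma(A_1\bar x)).$$
Its widths are arbitrary. Let $\|A\|$ be the spectral norm, and let $|A|=\|A^\top\|_{2,1}$ be the sum of the Euclidean norms of the rows. With zero reference matrices, the spectral complexity is
$$R(f)=\Big(\sum_{l=1}^L\Big(|A_l|\prod_{j\ne l}\|A_j\|\Big)^{2/3}\Big)^{3/2}.\tag{1}$$
We sum the row norms, as Bartlett et al. do. D'Amico et al. average them, which changes only constants for a fixed architecture.

We write $[u]_a$ for $u$ clipped to $[-a,a]$. The positive constants $c,C$ may change from line to line. They are absolute unless a subscript or the text says otherwise.

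**Main result 1: The capacity is linear in the norm.** For independent uniform labels $y^\mu=\pm1$, define
$$\mathcal C_L(\lambda)=\sup_{R(f)\le\lambda}\ \frac1P\sum_\mu y^\mu\,[f(x^\mu)]_1 .$$
Its expectation is the Rademacher complexity of the clipped networks.

> **Theorem 1.** For every $L\ge2$ and $\lambda\ge1$,
> $$\mathcal C_L(\lambda)\le C\sqrt{\lambda/\alpha}+C_L\,(\lambda^3/P)^{1/6}\ln^{3/2}P\tag{2}$$
> with probability at least $1-C/P$, and also in expectation. If moreover $\lambda\le N/2$, then
> $$\mathbb E\,\mathcal C_L(\lambda)\ge c_L\min\{1,\sqrt{\lambda/\alpha}\}-Ce^{-cN}.\tag{3}$$

When $\lambda\le\alpha\le N^{1/2-\kappa}$, we have $\lambda^3/P\le N^{-2\kappa}$. The last terms of (2) and (3) then vanish as $N\to\infty$, and the bounds match up to constants. This range includes the usual limit of fixed $\alpha$.

By symmetrization and contraction, (2) also gives a margin bound for any labelling rule. The generalization gap is $O(\sqrt{\lambda/\alpha})+o(1)$ in this range.

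The idea is as follows. After rescaling, the layers above the first form a $1$-Lipschitz map, and the singular values of the first layer sum to at most $\lambda$. At most $\lambda/\delta$ of them exceed $\delta$. By Gaussian concentration, all the other input directions together make the output fluctuate by only $O(\delta)$. The network thus depends on about $\lambda$ directions, each of which costs about $N$ bits.

**The norm needed to fit a noisy teacher.** Let $y^\mu=\operatorname{sign}(w^*\cdot x^\mu)$, with each label flipped independently with probability $\phi\in(0,1/2]$. Let $\lambda_\varepsilon$ be the infimum of $R(f)$ over depth-$L$ networks with $y^\mu f(x^\mu)\ge1$ on at least $(1-\varepsilon)P$ examples.

> **Corollary 2.** Fix $L$, $\phi$ and $\kappa>0$. Let $C/\phi\le\alpha\le N^{1/2-\kappa}$ and $1/(2P)\le\varepsilon\le\phi/4$. With probability at least $1-\varepsilon-o(1)$ as $N\to\infty$,
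> $$c\,\phi\,\alpha\ \le\ \lambda_\varepsilon\ \le\ C_L\,\alpha\sqrt{\ln(1/\varepsilon)} .$$

The choice $\varepsilon=1/(2P)$ is exact interpolation. The lower bound holds for every training algorithm, and its constant does not depend on the depth.

**Main result 2: Both scaling laws on a solvable task.** Fix $s>0$. Draw an infinite sequence of standard Gaussian patterns with independent uniform labels. Training and test examples are sampled independently from this list, pattern $k$ having probability $p_k\propto(N+k)^{-1-s}$.

A *fixed-norm solution* $f_\lambda$ is a depth-$L$ network, chosen from the training set, with $R\le\lambda$. Its mean logistic training loss must be within $1/P$ of the infimum under this constraint.

We measure the margin error $\epsilon(f)=\Pr[yf(x)<\theta]$, where $\theta\in(0,1]$ is fixed and may be arbitrarily small. We use a positive $\theta$ because rescaling a network changes its norm without changing its signs.

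> **Theorem 3.** Fix $L,s,\theta$ and $\kappa>0$. For $N$ large enough, all $\alpha\ge1$ and all $1\le\lambda\le N^{1/2-\kappa}$, every fixed-norm solution satisfies
> $$c\big(\lambda^{-s}+\alpha^{-\frac s{1+s}}\big)\ \le\ \mathbb E\,\epsilon(f_\lambda)\ \le\ C\big(\lambda^{-s}\ln^{2s}(2\lambda)+\alpha^{-\frac s{1+s}}\big),$$
> where $c,C$ depend only on $L,s,\theta$.

Up to constants and the logarithm, the curve first follows a power law that does not depend on $\alpha$. It then saturates at $\lambda\approx\alpha^{1/(1+s)}$, when this value lies in the allowed range. Defining $\gamma_2$ by this elbow, we get at every fixed depth
$$\gamma_1=s,\qquad \gamma_2=\frac1{1+\gamma_1},\qquad \gamma=\gamma_1\gamma_2,$$
where $\gamma$ is the exponent of the saturated error. The early law holds for the error itself, as in the deep experiments of D'Amico et al. Their perceptron needs a normalization that depends on $\alpha$.

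## 3 Breakdown of the linear law for large datasets

**Main result 3: A deep network with quadratic capacity.** Some restriction on $\alpha$ in Corollary 2 is necessary.

> **Theorem 4.** Fix $L\ge6$, and let $P\to\infty$ with $N\ge C\ln^2P$. With probability at least $1-1/P$, every labelling of the $P$ Gaussian inputs is fitted with margin $1$ by a depth-$L$ network with $R\le P^{1/2+o(1)}$.

Since $\sqrt P=\sqrt{\alpha N}$, this is polynomially smaller than $\alpha$ once $\alpha\ge N^{1+\kappa}$. The network uses a few input coordinates as an address, and stores the labels in an error-correcting code. It decodes each label from many disjoint groups of neurons and averages the results, so its readout has a very small norm.

## 4 Discussion

**Summary of results.** For Gaussian inputs and a noisy teacher:

- For large $\alpha$ up to $N^{1/2-\kappa}$, the norm needed to fit the data has **the perceptron exponent $1$ at every fixed depth**.
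- For $\alpha\ge N^{1+\kappa}$ and $N\ge C\ln^2P$, **this law fails** at depth six or more.

**Possible implications.** In the first range, no choice of width, fixed depth or optimizer can lower the exponent. Four of the six values of $\gamma_2$ in the main CNN and ResNet experiments of D'Amico et al. are within one reported error of $1$. This agreement is only suggestive. Images are not Gaussian, and those values locate the minimum of the test error during training.

**Limitations.** We do not locate the transition between $\alpha=N^{1/2}$ and $\alpha=N$. We do not show that gradient descent follows the fixed-norm solutions. The proof of (2) needs concentration of all Lipschitz functions, so it does not cover inputs in $\{\pm1\}^N$. The lower bound $\lambda^{-s}$ in Theorem 3 is proved only for $\theta>0$.

## References

- Audibert, Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR*.
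- Bartlett, Foster, Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. arXiv:1706.08498.
- Briët, Naor, Regev (2012). Locally decodable codes and the failure of cotype for projective tensor products.
- Bubeck, Eldan, Lee, Mikulincer (2020). Network size and weights size for memorization with two-layers neural networks.
- Bubeck, Sellke (2021). A universal law of robustness via isoperimetry. *NeurIPS*.
- Cabannes, Dohmatob, Bietti (2024). Scaling laws for associative memories. *ICLR*.
- Constantine, Dow, Wang (2014). Active subspace methods in theory and practice. *SIAM J. Sci. Comput.*
- D'Amico, Bocchi, Negri (2025). Implicit bias produces neural scaling laws in learning curves, from perceptrons to deep networks. arXiv:2505.13230.
- Daniely (2020). Memorizing Gaussians with no over-parameterization via gradient descent on neural networks.
- Golowich, Rakhlin, Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.
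- Hutter (2021). Learning curve theory.
- Neyshabur, Bhojanapalli, Srebro (2018). A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*.
- Vardi, Shamir, Srebro (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
- Vershynin (2018). *High-Dimensional Probability*.
- Yang, Yang (2026). Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
- Yekhanin (2012). *Locally Decodable Codes*.
- A sample complexity bound for deep neural networks with Frobenius and operator norm constraints (2026). arXiv:2612.08890.

# Appendix

**Standard tools.** Write $\|Z\|_\psi=\inf\{t>0:\mathbb Ee^{Z^2/t^2}\le2\}$. We use these facts (Vershynin, 2018):

- $\|\cdot\|_\psi$ is a norm, and $\mathbb E\cosh(tZ)\le\exp(Ct^2\|Z\|_\psi^2)$.
- A $\delta$-Lipschitz function $g$ of a standard Gaussian vector obeys $\Pr[g-\mathbb Eg>\delta u]\le e^{-u^2/2}$. Hence $\|g-\mathbb Eg\|_\psi\le C\delta$.
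- An $m\times n$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+u$, except with probability $e^{-u^2/2}$. Up to constants, the same holds for independent signs.
- The unit sphere of $\mathbb R^N$ has a $\frac12$-net with at most $5^N$ points.

**Increasing the depth.** Write $f=\sigma(f)-\sigma(-f)$ and insert $2\times2$ identity layers. By (1), this brings a network to any larger depth $L$ and multiplies $R$ by at most $4L^{3/2}$.

## A Proof of the capacity bound (2)

**Lemma 5.** For $0<\delta\le\lambda$ there is a family of at most $e^{6N\lambda/\delta}$ subspaces of $\mathbb R^N$, each of dimension at most $3\lambda/\delta$, with the following property. Every matrix $A$ with $N$ columns and nuclear norm $\|A\|_*\le\lambda$ satisfies $\|A\Pi_{U^\perp}\|\le\delta$ for some $U$ in the family. Here $\Pi$ denotes orthogonal projection.

*Proof.* Take all spans of at most $3\lambda/\delta$ points of a fixed $\frac12$-net. There are at most $(5^N+1)^{3\lambda/\delta}\le e^{6N\lambda/\delta}$ of them.

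Start from $U=\{0\}$ and put $S=(\Pi_{U^\perp}A^\top A\Pi_{U^\perp})^{1/2}$. If $\|S\|>\delta$, let $v\in U^\perp$ be a top unit eigenvector, and add to $U$ a net point $w$ within $\frac12$ of $v$. The unit vector $u\propto\Pi_{U^\perp}w$ has $u\cdot v\ge7/8$, so $u^\top Su>2\delta/3$. The new value of $\|A\Pi_{U^\perp}\|_*$ is
$$\|S(I-uu^\top)\|_*\le\|S^{1/2}\|_F\|S^{1/2}(I-uu^\top)\|_F=\sqrt{\operatorname{tr}S\,(\operatorname{tr}S-u^\top Su)}\le\operatorname{tr}S-\delta/3 .$$
The process therefore stops within $3\lambda/\delta$ steps. ∎

**Normalization.** We may assume $\lambda^3\le P$, since otherwise (2) is trivial. Put $\eta=(\lambda^3/P)^{1/6}\in[P^{-1/6},1]$, and write $\langle\cdot\rangle$ for averages over the sample. With probability at least $1-C/P$,
$$\|\langle\bar x\bar x^\top\rangle\|\le10,\qquad|\langle y\rangle|\le2\sqrt{\ln P/P}.\tag{4}$$

Let $f\neq0$ have $R(f)\le\lambda$. By homogeneity, rescale the layers so that $\|A_l\|=1$ for $l\ge2$. Let $\Lambda\le2\lambda$ be $\|A_1\|$ rounded up to an integer power of two. By (1),
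$$\|A_1\|\le\Lambda,\quad|A_1|\le\lambda,\qquad\|A_l\|\le1,\quad|A_l|\le m:=2\lambda/\Lambda\quad(l\ge2).\tag{5}$$
Sort the neurons of each layer by decreasing row norm $\rho_i$. Then $\rho_i\le\lambda/i$ in the first layer, and $\rho_i\le\min(1,m/i)$ in the others.

Keep only the first $W=P^4$ neurons of each hidden layer, padding with zeros if there are fewer. The removed rows of $A_l$ have Frobenius norm at most $|A_l|/\sqrt W$. By (4), the outputs on the sample change by at most $L\lambda\sqrt{10P/W}\le C_L\eta$. All the preceding bounds on the weights remain valid.

Let $\delta_j=2^{-j}$, and let $J\ge0$ be the least index with $\delta_J\le\eta^2/\lambda$. Then $J\le C\ln P$. Note that $\|A_1\|_F^2\le\lambda\Lambda$. If $\Lambda\le\delta_J$, then $\langle f^2\rangle\le10\eta^2$, and $f$ obeys the bound (2). Otherwise define $j_0\le J$ by $\delta_{j_0}=\min(1,\Lambda)$.

After each hidden activation, insert the projection onto the ball of radius $r=\sqrt{\lambda\Lambda/\eta}$, and clip the output. This gives a function $f_*(x)=F(A_1\bar x)$, where $F$ is $1$-Lipschitz and $|F|\le1$. It equals $[f(x)]_1$ whenever $\|A_1\bar x\|\le r$. By (4) and Markov's inequality, this fails on at most a fraction $10\eta$ of the sample. It remains to bound $\langle yf_*\rangle$.

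**Random approximations.** Fix $j_0\le j\le J$ and put $\delta=\delta_j$, so that
$$\eta^2/(2\lambda)<\delta\le\min(1,\Lambda).\tag{6}$$
Write $A_1=(A,a_0)$, where $a_0$ is the bias column. Since $\|A\|_*\le|A|\le\lambda$, Lemma 5 provides a subspace $U$ of dimension $k\le3\lambda/\delta$. Let the rows of $Q$ be a fixed orthonormal basis of $U$. For an independent standard Gaussian $\zeta\in\mathbb R^N$, set
$$f_j(x)=F(Mz),\qquad z=(Qx,1),\qquad M=(AQ^\top,\ a_0+A\Pi_{U^\perp}\zeta).$$
The expected squared norm of row $i$ of $M$ equals the squared norm of row $i$ of $A_1$.

Now put
$$r_0=\frac5\eta\sqrt{\frac\lambda\delta},\qquad H=1+\ln W,\qquad\beta_i^2=\frac1{L^2}\min\Big(\delta^2,\frac{\eta^2}{iH}\Big).$$
Define $\hat f_j$ from $f_j$ by two changes. First, project $z$ onto the ball of radius $r_0$. Second, add independent centered Gaussian noise to every entry of $M,A_2,\dots,A_L$. In row $i$, its standard deviation is $\beta_i/r_0$ for $M$ and $\beta_i/r$ for the other matrices.

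Let $n_l$ be the norm of the noise matrix of layer $l$ applied to that layer's input in the perturbed network. Given this input, the resulting vector has independent Gaussian coordinates with variances at most $\beta_i^2$. Hence, for every fixed $x$,
$$\mathbb En_l\le\eta/L,\qquad\|(n_l-\eta/L)_+\|_\psi\le C\delta/L .$$
The unperturbed upper layers are $1$-Lipschitz, so
$$|\hat f_j(x)-f_j(x)|\le2\cdot\mathbf 1\{\|z\|>r_0\}+\sum_ln_l.\tag{7}$$

**Accuracy on a fresh input.** Let $x$ be an independent standard Gaussian vector. Given $Qx$, the values $f_*(x)$ and $f_j(x)$ are the same $\delta$-Lipschitz function of two independent Gaussian vectors. Thus $\|f_j-f_*\|_\psi\le C\delta$.

By (6), $r_0\ge1+\sqrt k+\sqrt2/\delta$. So $\Pr[\|z\|>r_0]\le e^{-1/\delta^2}$, and the indicator in (7) has $\psi$-norm at most $\delta$. Under the joint law of $x$ and $\hat f_j$, we conclude that
$$\big\|(|\hat f_j-f_*|-\eta)_+\big\|_\psi\le C\delta_j.\tag{8}$$

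Let $\hat f_{j_0-1}$ be the constant obtained by rounding $\mathbb E_xf_*$ toward zero to a multiple of $\eta$. It also satisfies (8). This follows from boundedness if $\Lambda\ge1$, and from Gaussian concentration if $\Lambda<1$.

**Accuracy on the sample at the last scale.** For $j=J$ we have $\|A\Pi_{U^\perp}\|_F^2\le\delta_J\lambda\le\eta^2$. By (4), $\mathbb E\langle|f_J-f_*|\rangle\le\sqrt{11}\,\eta$. Also by (4), the fraction of the sample with $\|z\|>r_0$ is at most $10(k+1)/r_0^2\le2\eta^2$. Together with (7), this gives
$$\mathbb E\langle|\hat f_J-f_*|\rangle\le C\eta.\tag{9}$$

**Information cost.** We define a prior for the parameters of $\hat f_j$ that depends on $f$ only through $\Lambda$. It picks $U$ uniformly from the family of Lemma 5. It gives the weights independent centered Gaussian laws with the variances of the noise. The exception is the rows $i\le\delta^{-2}$ of $M$, whose entries get variance $1$.

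By convexity, we may bound the Kullback–Leibler divergence for fixed $\zeta$ and then average over $\zeta$. Using (5) and (6), the contributions are as follows.

- The subspace costs at most $6N\lambda/\delta$.
- Each layer $l\ge2$ costs
$$\sum_i\frac{r^2\rho_i^2}{2\beta_i^2}\le L^2r^2\Big(\frac m{\delta^2}+\frac{Hm^2}{\eta^2}\Big)\le C_L\Big(\frac{\lambda^2}{\eta\delta^2}+\frac{H\lambda^3}{\eta^3\delta}\Big).$$
- The rows $i>\delta^{-2}$ of $M$ cost at most
$$L^2r_0^2H\eta^{-2}\sum_ii\rho_i^2\le C_LH\lambda^3/(\eta^4\delta).$$
- Each remaining row of $M$ costs at most $(k+1)\ln(r_0/\beta_i)+\rho_i^2/2$. Since $k+1\le8\lambda^2/\eta^2$, these rows cost at most $C_L\lambda^2\ln P/(\eta^2\delta^2)$ in total.

The constant $\hat f_{j_0-1}$ costs at most $\ln(3/\eta)$ under a uniform prior. Draw the different scales independently. The divergence of the pair $(\hat f_{j-1},\hat f_j)$ from the product prior, plus $2\ln P$, is then at most
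$$K_j:=\frac{CN\lambda}{\delta_j}+\frac{C_L\lambda^3\ln P}{\eta^4\delta_j^2}.$$

**Chaining.** Put $D_j=(\hat f_j-\hat f_{j-1})-[\hat f_j-\hat f_{j-1}]_{2\eta}$. By (8), $\|D_j\|_\psi\le C\delta_j$ on a fresh input.

Fix $t>0$ and a prior $\pi$. Markov's inequality and the Donsker–Varadhan formula show that, with probability at least $1-P^{-2}$, all laws $\nu$ of the pair satisfy
$$\mathbb E_\nu\big[tP\langle yD_j\rangle-P\ln\mathbb E_x\cosh(tD_j(x))\big]\le\mathrm{KL}(\nu\|\pi)+2\ln P .$$
This holds simultaneously for all $\nu$, so it allows $f$ to depend on the sample. Take a union bound over the $O(\ln^2P)$ pairs $(j,\Lambda)$, with $t=\delta_j^{-1}\sqrt{K_j/P}$.

By Jensen's inequality, $\mathbb E_\nu\ln\mathbb E_x\cosh(tD_j)\le Ct^2\delta_j^2$. Since $\lambda^3/P=\eta^6$, we obtain
$$\mathbb E\langle y(\hat f_j-\hat f_{j-1})\rangle\le2\eta+C\delta_j\sqrt{K_j/P}\le C\sqrt{\delta_j\lambda/\alpha}+C_L\eta\sqrt{\ln P}.$$
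Sum over $j_0\le j\le J$, using (4) for the initial constant and (9) for the last scale. This proves (2) with the stated probability. The bound in expectation follows from $\mathcal C_L\le1$. ∎

## B The two-layer network: proof of (3) and Corollary 2

Four ReLU units compute
$$\Psi(a,b)=\tfrac12\big(|a+b|-|a-b|\big)=\operatorname{sign}(a)\,[b]_{|a|}.$$

**Lemma 6.** Suppose the labels are independent of the inputs, and let $1\le p\le N/2$ be an integer. There is a two-layer network $f$, depending on the sample, with $R(f)\le Cp$ and the following properties for each $\mu$.

1. $\Pr[y^\mu f(x^\mu)<c\sqrt{p/\alpha}]\le Ce^{-cp/\alpha}$.
2. For every large enough constant $b$, $\ \mathbb E[y^\mu f(x^\mu)/b]_1\ge c_b\min(1,\sqrt{p/\alpha})-Ce^{-cN}$.
3. $\mathbb Ef(x^\mu)^2\le p$, and $\mathbb E|f(x)|\le C$ for a fresh input $x$.

*Proof.* Split $x=(u,z)$, with $u\in\mathbb R^p$, $z\in\mathbb R^n$ and $n=N-p$. Put $S_{\mu j}=y^\mu\operatorname{sign}(u_j^\mu)$ and
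$$v_j=\frac1{\sqrt{Pn}}\sum_\mu S_{\mu j}z^\mu,\qquad f(x)=\frac1{\sqrt p}\sum_{j=1}^p\Psi(u_j,v_j\cdot z).$$
The entries of $S$ are independent uniform signs. Given $S$, the matrix $V$ with rows $v_j$ has the law of $(Pn)^{-1/2}(S^\top S)^{1/2}G$, where $G$ is a $p\times n$ standard Gaussian matrix. Thus $\|V\|\le C_1$ except with probability $Ce^{-cN}$. The same holds for the matrix $V'$ that omits example $\mu$ from the sum.

If $\|V\|>C_1$, replace $f$ by $0$. Otherwise $f$ has $4p$ hidden rows of bounded norm and a readout of norm $1$, so $R(f)\le Cp$. It is odd and $C_1$-Lipschitz in $z$, and $|f(x)|\le\|u\|$. This gives property 3.

Put $\xi_j=S_{\mu j}\,v_j'\cdot z^\mu$ and
$$Z(\Delta)=\frac1{\sqrt p}\sum_j[\xi_j+\Delta]_{|u^\mu_j|},\qquad\Delta_0=\tfrac12\sqrt{n/P}\in\big[(8\alpha)^{-1/2},\tfrac12\big].$$
Before the replacement, the margin of example $\mu$ is $Z(\|z^\mu\|^2/\sqrt{Pn})$. Since $Z$ is nondecreasing, the margin is at least $Z(\Delta_0)$ except with probability $Ce^{-cN}$. Moreover,
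$$Z(\Delta_0)-Z(0)\ge\Delta_0\,\mathcal N/\sqrt p,\qquad\mathcal N=\#\{j:|u_j^\mu|\ge1,\ |\xi_j|\le\tfrac12\}.$$

Condition on everything except $z^\mu$, with $\|V'\|\le C_1$. Then $Z(0)$ is symmetric, and both $Z(0)$ and $Z(\Delta_0)$ are $C_1$-Lipschitz in $z^\mu$. Also $\Pr[|\xi_j|\le\frac12]\ge c$. Except with probability $e^{-cp}$, at least $p/4$ indices have $|u_j^\mu|\ge1$. In that case the conditional mean of $Z(\Delta_0)$ is at least $c\sqrt{p/\alpha}$, and Gaussian concentration gives property 1.

Now average over $u^\mu$ as well. Since $\mathbb E\mathcal N\ge cp$ and $\mathcal N\le p$, we have $\mathcal N\ge cp/2$ with probability at least $c/2$. For large $b$, Chebyshev's inequality gives $|Z(0)|\le b/2$ except with probability $c/4$. When both events hold,
$$[Z(\Delta_0)/b]_1-[Z(0)/b]_1\ge c_b\min(1,\sqrt{p/\alpha}).$$
This difference is always nonnegative, and $\mathbb E[Z(0)/b]_1=0$. Property 2 follows. ∎

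**Proof of (3).** Take $p=\lfloor\lambda\rfloor$ and bring $f/b$ to depth $L$. For $b=b_L$ large enough its complexity is at most $\lambda$, and property 2 applies. ∎

**Proof of Corollary 2.** Flipping a label with probability $\phi$ is the same as replacing it by a fair coin with probability $2\phi$. With probability $1-o(1)$, at least $\phi P$ labels are replaced. On those examples, any network admissible for $\lambda_\varepsilon$ has clipped correlation at least $1-2\varepsilon/\phi\ge\frac12$. For $\lambda=c\phi\alpha\ge1$ with $c$ small, (2) applied to these examples bounds the correlation by $\frac14+o(1)$. This proves the lower bound.

For the upper bound, note that $R$ is invariant under rotations of the input. Apply Lemma 6 to the $N-1$ coordinates orthogonal to $w^*$, which are independent of the labels. With $p=\lceil C\alpha\ln(1/\varepsilon)\rceil$, each example fails to reach the margin of property 1 with probability at most $\varepsilon^2$. By Markov's inequality, at most $\varepsilon P$ examples fail, with probability at least $1-\varepsilon$. Dividing $f$ by $c\sqrt{p/\alpha}$ and increasing the depth gives $R\le C_L\sqrt{p\alpha}$. ∎

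## C Learning curves: proof of Theorem 3

Here constants may depend on $L,s,\theta$. We have $p_k\asymp N^{-1}(1+k/N)^{-1-s}$, and $\sum_{k>K}p_k\asymp(K/N)^{-s}$ for $K\ge N$. Put $K_*=N\alpha^{1/(1+s)}$.

**Lower bound.** Apply (2) to the first $K=\lceil C\lambda N/\theta\rceil$ patterns, at complexity $\lambda/\theta$. The second term of (2) vanishes as $N\to\infty$, uniformly in the allowed $\lambda$. So with probability at least $\frac12$, every $f$ with $R(f)\le\lambda$ has $f/\theta$ with clipped correlation at most $\frac12$ on these patterns. Such an $f$ has margin below $\theta$ on at least $K/4$ of them. Thus $\epsilon(f)\ge Kp_K/4\ge c\lambda^{-s}$.

A pattern with $k\ge CK_*$ has $Pp_k\le\frac12$, so it is absent from the training set with probability at least $\frac12$. Its label is then independent of the prediction, and it counts as an error with probability at least $\frac12$. Summing over these patterns gives $\mathbb E\epsilon(f_\lambda)\ge c\alpha^{-s/(1+s)}$.

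**Upper bound.** The claim is trivial for bounded $\lambda$. Otherwise take $p=\lfloor c\lambda\rfloor$ and $K=\lfloor pN/(C_2\ln^2(2p))\rfloor\ge N$, with $C_2$ large. Apply Lemma 6 to the first $K$ patterns. For $c$ small, this gives a depth-$L$ network $g$ with $R(g)\le\lambda$.

Let $\ell(u)=\ln(1+e^{-u})$. By properties 1 and 3 and the Cauchy–Schwarz inequality, the expected loss of $g$ on each of these patterns is at most
$$e^{-c\sqrt{pN/K}}+C\sqrt p\,e^{-cpN/K}\le Cp^{-s}.$$
On each other pattern it is at most $C$, by property 3. The network $g$ does not depend on which patterns are sampled. Its expected training loss is therefore at most $C\lambda^{-s}\ln^{2s}(2\lambda)$, and that of $f_\lambda$ is larger by at most $1/P$.

Let $\hat p_k$ be the empirical frequencies. A margin error costs a loss of at least $\ell(1)$, so
$$\epsilon(f_\lambda)\le\frac2{\ell(1)}\,(\text{training loss of }f_\lambda)+\sum_kp_k\mathbf 1\{\hat p_k<p_k/2\}.$$
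By Chernoff's bound, the last sum has expectation at most
$$\sum_kp_ke^{-Pp_k/8}\le\frac{8K_*}P+\sum_{k>K_*}p_k\le C\alpha^{-s/(1+s)}.\qquad∎$$

## D The six-layer network: proof of Theorem 4

Say that a matrix $A$ has *size* $(a,b)$ if $\|A\|\le aP^{o(1)}$ and $|A|\le bP^{o(1)}$. By (1), a network of fixed depth with layer sizes $(a_l,b_l)$ has
$$R\le P^{o(1)}\Big(\prod_la_l\Big)\max_l\frac{b_l}{a_l}.\tag{10}$$
A matrix with $w$ rows has $|A|\le w\|A\|$. Multiplication on the right by a matrix of norm $P^{o(1)}$ preserves sizes, so we absorb such linear maps into the next layer.

We also use the identity
$$(-1)^u=\sum_{r=-1}^{n-1}c_r\,\sigma(u-r),\qquad u\in\{0,\dots,n\},\tag{11}$$
where $c_{-1}=1$, $c_0=-3$, and $c_r=4(-1)^{r+1}$ for $r\ge1$.

**The code.** Put
$$n_0=\lceil\log_2(32P)\rceil,\quad t=\lceil\sqrt{n_0}\rceil,\quad h=\lceil n_0/(3t)\rceil,\quad q=2^{h+\lceil\log_2t\rceil+1},\quad B=q^t.$$
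Then $q=P^{o(1)}$ and $B=P^{1/3+o(1)}$. Let $G=\mathbb F_q^t$, and let $E\subset\mathbb F_q$ be an $\mathbb F_2$-subspace with $2^h$ elements.

An *address* is a pair $(i,j)\in G^2\times E^t$. Addresses form an $\mathbb F_2$-space of dimension $n$, with $n_0\le n\le C\ln P$. We represent an address by $n$ signs, so that additive characters $\chi$ are products of subsets of these signs.

Fix any table $\tau(i,j)\in\{\pm1\}$. For each $i$, interpolate the bits $(1-\tau(i,\cdot))/2$ on $E^t$ by a polynomial $Q_i$ over $\mathbb F_q$ of degree less than $2^h$ in each variable. Its total degree is at most $q-2$, so its sum along any affine line vanishes.

Choose an $\mathbb F_2$-linear map $\varphi:\mathbb F_q\to\mathbb F_2$ with $\varphi(1)=1$, and set $Y_i(v)=(-1)^{\varphi(Q_i(v))}$. For every line $\mathcal L$ through the origin,
$$\tau(i,j)=\prod_{v\in\mathcal L\setminus\{0\}}Y_i(j+v).\tag{12}$$
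These $(B-1)/(q-1)$ punctured lines are disjoint.

**The memory matrix.** Let $z_\xi(i)=B^{-1/2}\sum_vY_i(v)\chi_\xi(v)$ for $\xi\in G$. By Parseval's identity, $\sum_\xi z_\xi(i)^2=B$.

Give each $\xi$ a number $t_\xi=\lceil B^{-2}\sum_iz_\xi(i)^2\rceil$ of rows, which makes at most $2B$ rows in total. For a row $\rho$ belonging to $\xi$, choose an independent uniform character $\chi'_\rho$ of $G^2$, and set
$$M_{\rho i}=z_\xi(i)\chi'_\rho(i)/\sqrt{t_\xi},\qquad g_\rho(i,j)=\chi'_\rho(i)\chi_\xi(j).$$
The rows of $M$ have squared norm at most $B^2$, and its $B^2$ columns have squared norm $B$. By orthogonality of characters,
$$\mathbb E\sum_{\rho\ne\rho'}(MM^\top)_{\rho\rho'}^2=\sum_{\rho\ne\rho'}\sum_iM_{\rho i}^2M_{\rho'i}^2\le B^4 .$$
We can therefore fix the characters so that $\|M\|^2\le2B^2$.

**Reading the table.** The following six layers act on $n$ input coordinates. The values described are exact when all these coordinates have absolute value at least $1/(32n)$.

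1. Use two units for each $[32n\,x_k]_1$, and one constant unit. This provides the signs of the address. The size is $(1,1)$.

2. For a list of $d$ characters, use the units $d^{-1/2}\sigma(u-r)$ from (11), where $u$ counts the negative signs in a character. There are $d(n+1)$ rows, each of norm $O(n/\sqrt d)$. A linear map of norm $O(\sqrt n)$ recovers the characters divided by $\sqrt d$. Do this for the $B^2$ characters of $i$ and, separately, for the $g_\rho$. Keep a constant unit. The size is $(1,B)$.

3. An orthogonal Fourier transform turns the first list into the basis vector $e_i$, and $M$ maps it to $(M_{\rho i})_\rho$. Since $|M_{\rho i}|\le\sqrt B$, four units compute $\Psi(\sqrt B g_\rho,M_{\rho i})=g_\rho M_{\rho i}$. Keep a constant unit of value $\sqrt B$. There are at most $8B+1$ rows, and the size is $(B,B^2)$.

4. Summing the outputs belonging to $\xi$ with weights $t_\xi^{-1/2}$ gives $z_\xi(i)\chi_\xi(j)$. An inverse Fourier transform then gives $(Y_i(j+v))_v$. Both maps have norm at most $1$. For each punctured line, use the $q$ units of (11) that compute the product (12), taking the offsets from the constant unit. Keep that unit. The lines are disjoint, and each offset needs a weight $O(q/\sqrt B)$, so the matrix has norm $O(q)$. It has at most $2B+1$ rows, and the size is $(1,B)$.

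5. The average $a$ of the products over all lines equals $\tau(i,j)$. It is a linear form of norm at most $4q/\sqrt B$. Compute $\sigma(a+1)$, $\sigma(a-1)$ and the constant $1$. The size is $(B^{-1/2},B^{-1/2})$.

6. Output $\sigma(a+1)-\sigma(a-1)-1=[a]_1$. The size is $(1,1)$.

By (10), $R\le B^{3/2}P^{o(1)}=P^{1/2+o(1)}$. The constant units are exact on all inputs, so the output always lies in $[-1,1]$.

**Fitting the sample.** Use $T=\lceil32\ln P\rceil$ disjoint blocks of $n$ coordinates, which is possible because $N\ge C\ln^2P$. Call a block *good* for an example if its coordinates all have absolute value at least $1/(32n)$, and no other example has the same signs on it.

A block is bad with probability at most $\frac1{32}+P2^{-n}\le\frac1{16}$, independently across blocks. By Hoeffding's inequality and a union bound, every example has at least $3T/4$ good blocks, with probability at least $1-1/P$. This event does not involve the labels.

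For each block, build a table that stores the label of every example whose address is unique. Run the $T$ networks in parallel, and output $2/T$ times their sum. Every margin is at least $2(\frac34-\frac14)=1$. The norms of each layer grow by a factor at most $2T$, so $R\le P^{1/2+o(1)}$ still holds. Increasing the depth to $L$ completes the proof. ∎
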